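# Guided Transition Matching: Why It Can Beat Flow Matching Even with Infinitely Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition Matching (TM) is known to converge to Flow Matching (FM) as the number of steps grows, so its advantage has been attributed to discretization error. We show that this picture fails under classifier-free guidance. Guided TM converges to a *different* deterministic flow, which escapes the variance collapse of guided FM. Our main result is a universal law. Consider smooth, possibly multimodal distributions whose likelihood ratio has a single peak. As the guidance scale grows, FM retains a vanishing fraction of the covariance of the guided target, while TM retains exactly the fraction $e^{-\gamma_{\mathrm E}}/2\approx0.28$, where $\gamma_{\mathrm E}$ is Euler's constant. For Gaussians with commuting covariances, this constant is a sharp lower bound at every guidance scale, and TM has strictly smaller KL divergence than FM. For a class of log-concave distributions, we prove that even token-wise heads lose only bounded entropy per coordinate, whereas the loss of FM grows linearly in the scale. Finally, for Gaussian mixtures, the distortion caused by guidance vanishes for TM as the classes separate, and persists for FM.

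## 1 INTRODUCTION

Flow Matching (Lipman et al., 2023) generates a sample by integrating a learned velocity. Transition Matching (Shaul et al., 2025) takes $N$ outer steps and draws the direction of each step from a small inner flow, called the head. Shaul et al. showed that the two samplers agree as $N\to\infty$.

Kim et al. (2025) asked when and why TM is nevertheless better. For a Gaussian target, they proved that Euler steps of FM lose variance and that the random directions of TM restore part of it. They argued that this extends to well-separated modes, and hypothesized that it explains the gains in conditional generation.

Any explanation of this kind disappears when FM is solved accurately. Yet in their image experiments, the FID gap is no smaller at $N=64$ than at $N=32$. The analysis also leaves out classifier-free guidance (CFG; Ho and Salimans, 2022), with which large TM models are sampled (Shaul et al., 2025; Singer and Lipman, 2025). Guidance enters the two methods at different places: FM guides the outer velocity, while TM guides the velocity of the head.

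We prove that this difference survives the limit $N\to\infty$ and favors TM. Let $p_c$ and $p_u$ be the conditional and unconditional distributions. CFG at scale $w>1$ is designed to sample the *guided target* $p_w\propto p_c^{\,w}p_u^{\,1-w}$. Guided FM misses this target badly. For Gaussians its variance is exponentially small in $w$, although that of $p_w$ is of order $1/w$ (Bradley and Nakkiran, 2024).

Our contributions are as follows.

- **A different limit.** Guided TM converges to a deterministic flow whose denoiser is the mean output of the guided head (§2; Prop. 1).
- **Unimodal Gaussian: TM is better at every scale.** TM has smaller errors than exactly solved FM in both mean and variance. It always keeps more than the fraction $v_*=e^{-\gamma_{\mathrm E}}/2$ of the target variance (§3; Thm. 1).
- **General targets: a universal law.** The same constant is the exact strong-guidance limit for a broad non-Gaussian class (§4; Thm. 2). A non-asymptotic entropy bound covers the token-wise heads used in practice (Thm. 3).
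- **Gaussian mixtures: separation helps only TM.** The error of TM decays almost inversely with the separation of the classes, in every dimension. The variance deficit of FM increases with the separation (§5; Thm. 4).

## 2 OVERVIEW OF MODELING FRAMEWORKS

Throughout, $p_c$ and $p_u$ are densities on $\mathbb R^d$ of the form $e^{-\varphi+g}$, where $\varphi$ is strongly convex, $g$ is Lipschitz, and both are $C^2$ with bounded Hessian. The networks are exact, and the ODEs of FM and of the head are solved exactly. We write $\gamma=w-1$.

For a density $p$, a vector $h$ and $\lambda\ge0$, define the tilted density
$$p^{h,\lambda}(x)\propto p(x)\exp\big(\langle h,x\rangle-\lambda|x|^2/2\big).$$
Let $m_c(h,\lambda)$ and $m_u(h,\lambda)$ be the means of $p_c^{h,\lambda}$ and $p_u^{h,\lambda}$. The *guided denoiser* is
$$M=w\,m_c-\gamma\,m_u .$$

### 2.1 Flow Matching (FM)

Let $X_t=(1-t)X_0+tX_1$, with independent $X_0\sim\mathcal N(0,I_d)$ and $X_1\sim p$. Put $\rho=t/(1-t)$ and $U=X_t/(1-t)=X_0+\rho X_1$. The posterior of $X_1$ is $p^{\rho U,\rho^2}$, and the FM velocity is $(\mathbb E[X_1\mid X_t]-X_t)/(1-t)$. CFG combines the conditional and unconditional velocities with weights $w$ and $-\gamma$. Guided FM is therefore
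$$\frac{dU}{d\rho}=M(\rho U,\rho^2),\qquad U(0)=X_0,\qquad X^{\rm FM}=\lim_{\rho\to\infty}\frac{U}{\rho}.\tag{1}$$

### 2.2 Transition Matching (TM)

At the state $X_t=x$, the head samples the difference latent $V=X_1-X_0=(X_1-x)/(1-t)$. It does so by flow matching along $V_s=(1-s)Z+sV$, with fresh noise $Z\sim\mathcal N(0,I_d)$.

Put $r=s/((1-s)(1-t))$ and $W=V_s/(1-s)+rx=Z+rX_1$. With $(h,\lambda)=(\rho U,\rho^2)$, the law of $X_1$ given both $x$ and $W$ is $p^{h+rW,\lambda+r^2}$ (cf. Holderrieth et al., 2025). Applying CFG to the velocity of the head thus gives
$$\frac{dW}{dr}=M(h+rW,\lambda+r^2),\qquad W(0)=Z,\qquad \Phi(h,\lambda,Z)=\lim_{r\to\infty}\frac Wr.\tag{2}$$
The sampled latent is $(\Phi-x)/(1-t)$. On the grid $t_n=n/N$, the TM update is
$$X_{t_{n+1}}=X_{t_n}+\frac1N\cdot\frac{\Phi(\rho_nU_n,\rho_n^2,Z_n)-X_{t_n}}{1-t_n}.\tag{3}$$

We call (2) the *joint* head. It is the model of Kim et al., and it is our default. A *token-wise* head partitions the coordinates into tokens and runs the guided flow separately on the posterior marginals of each token.

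**Connection to FM.** With many steps, only the mean of the head matters.

**Proposition 1.** *For a joint or token-wise head, let $\bar M(h,\lambda)=\mathbb E\,\Phi(h,\lambda,Z)$. As $N\to\infty$, the output of (3) converges in $L^2$ to $X^{\rm TM}$, defined by*
$$\frac{dU}{d\rho}=\bar M(\rho U,\rho^2),\qquad U(0)=X_0,\qquad X^{\rm TM}=\lim_{\rho\to\infty}\frac U\rho.\tag{4}$$
*The maps $X_0\mapsto X^{\rm FM}$ and $X_0\mapsto X^{\rm TM}$ are diffeomorphisms.*

The proof is in §A.1. We denote the two output laws by $p^{\rm FM}$ and $p^{\rm TM}$.

Without guidance, the head samples the true posterior, so $\bar M=M$ and the two flows coincide. With guidance they differ. Geometric averaging does not commute with adding noise, but it does commute with Bayes' rule:
$$(p_c^{h,\lambda})^w(p_u^{h,\lambda})^{-\gamma}\propto p_w^{h,\lambda}.$$
The guided joint head is therefore aimed at the correct posterior of $p_w$. It collapses just as FM does, but (4) uses only the location of its output.

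## 3 UNIMODAL GAUSSIAN TARGET

Let $\gamma_{\mathrm E}=0.5772\ldots$ be Euler's constant, and set
$$v_*=\tfrac12e^{-\gamma_{\mathrm E}}=0.2807\ldots$$

**Theorem 1.** *Let $p_c=\mathcal N(\mu_c,\Sigma_c)$ and $p_u=\mathcal N(\mu_u,\Sigma_u)$, with commuting $\Sigma_c\prec\Sigma_u$. For every $w>1$,*
$$\mathrm{KL}(p^{\rm TM}\|p_w)<\mathrm{KL}(p^{\rm FM}\|p_w).$$
*More precisely, take a common eigenvector, along which $p_c$ and $p_u$ have precisions $a>b$. Let $v^{\rm FM}$ and $v^{\rm TM}$ be the output variances in that direction, divided by the variance of $p_w$. Then*
$$v^{\rm FM}=\Big(1+\gamma\frac{a-b}{a}\Big)\Big(\frac ba\Big)^{\gamma},\qquad \max\{v^{\rm FM},v_*\}<v^{\rm TM}<1,$$
*and $v^{\rm TM}\to v_*$ as $w\to\infty$. The error in the mean of TM is at most $0.96$ times that of FM.*

The proof is in §A.2. The formula for $v^{\rm FM}$ is essentially that of Bradley and Nakkiran (2024).

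The gap is large at ordinary guidance scales. If $\Sigma_u=4\Sigma_c$ and $w=6.5$, FM keeps about $0.25\%$ of the target variance, and TM keeps more than $28\%$.

**Number of Steps.** The correct order of variance does not require very large $N$. By (8) below, the last call of the head alone contributes variance $(\lambda+b)^\gamma/(\lambda+a)^w$, where $\lambda=(N-1)^2$. This is of order $1/w$ when $N$ is of order $\sqrt w$.

## 4 GENERAL TARGET

Our main theorem shows that the constant $v_*$ does not depend on Gaussianity. Write $\ell=\log(p_c/p_u)$, which is the log-likelihood of the condition up to an additive constant.

**Theorem 2.** *For $j\in\{c,u\}$, let $p_j\propto\exp(-\frac12x^\top P_jx+g_j(x))$, where $P_c\succ P_u\succ0$ and $g_j$ has bounded derivatives of orders one, two and three. Suppose that $\ell$ has exactly one critical point $x^\circ$, and that $H=-\nabla^2\ell(x^\circ)\succ0$. Let $X^w\sim p_w$. Then, as $w\to\infty$,*
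$$\begin{aligned}
\sqrt\gamma\,(X^w-x^\circ)&\to\mathcal N(0,H^{-1})&&\text{in }W_2,\\
\sqrt\gamma\,(X^{\rm FM}-x^\circ)&\to0&&\text{in }L^2,\\
\sqrt\gamma\,(X^{\rm TM}-x^\circ)&\to\sqrt{v_*}\,H^{-1/2}X_0&&\text{in }L^2 .
\end{aligned}$$
*In particular,*
$$\operatorname{Cov}(p^{\rm FM})\operatorname{Cov}(p_w)^{-1}\to0,\qquad \operatorname{Cov}(p^{\rm TM})\operatorname{Cov}(p_w)^{-1}\to v_*I_d .$$

Neither density has to be unimodal, and $\ell$ need not be concave. For example, $p_u$ may be any compactly supported law convolved with a nondegenerate Gaussian. The likelihood may then be a nondegenerate Gaussian factor times any number of logistic factors.

The proof, given in §A.3, identifies the mechanism. At high noise, the extrapolated denoiser $M$ has size of order $\gamma$, and it erases the initial noise of FM. The head is driven by the same field, so its output lands very close to $x^\circ$. Hence $\bar M$ is *almost constant* while $\lambda\ll\gamma$, and a constant denoiser carries the initial noise along unchanged. In this way, the collapse of the inner flow protects the outer flow. Distortion arises only once $\lambda$ is of order $\gamma$, and by then the sampler sees only the quadratic part of $\ell$.

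The proof also allows any square-integrable initial noise. So starting TM from $v_*^{-1/2}X_0\approx1.89\,X_0$ reproduces the rescaled limit of $p_w$ exactly, for every pair in the theorem. No fixed rescaling does this for FM.

**Token-wise Heads.** Practical heads sample the tokens independently. The next result shows that this does not bring the collapse back. Let $\mathcal H$ denote differential entropy.

**Theorem 3.** *Suppose that $0<b_0\le b<a\le a_1$ and*
$$b_0I\preceq-\nabla^2\log p_u\preceq bI,\qquad aI\preceq-\nabla^2\log p_c\preceq a_1I .$$
*There is a constant $C$, depending only on $b_0,b,a,a_1$, such that for every dimension, every partition into tokens and every $w>1$,*
$$|\mathcal H(p_w)-\mathcal H(p^{\rm TM})|\le Cd .$$
*In contrast, both $\mathcal H(p_w)-\mathcal H(p^{\rm FM})$ and $\mathrm{KL}(p^{\rm FM}\|p_w)$ are at least*
$$\frac d2\Big(\gamma\log\frac ab-\log\frac{e\,w\,a_1}{a}\Big).$$

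The joint head is the case of a single token. Combining the two theorems gives an unbounded separation in KL divergence.

**Corollary 1.** *Under the assumptions of both Thm. 2 and Thm. 3, with a joint head, $\mathrm{KL}(p^{\rm TM}\|p_w)=O(1)$ and $\mathrm{KL}(p^{\rm FM}\|p_w)=\Omega(w)$ as $w\to\infty$.*

Both proofs are in §A.4.

## 5 MIXTURE OF GAUSSIANS TARGET

We now turn to the regime singled out by Kim et al., namely well-separated modes of non-negligible variance. Here the likelihood need not have a peak, and $w$ is arbitrary. Let $K\ge2$, let the weights $\pi_k$ be positive, and set
$$p_u=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\sigma^2I_d),\qquad p_c=\mathcal N(\mu_1,\sigma^2I_d).$$
Let $D_{\min}$ and $D_{\max}$ be the smallest and largest values of $|\mu_k-\mu_1|/\sigma$ over $k>1$. Define $L\ge1$ by
$$L^2=2\log\frac{Kw^2(1+D_{\max})^4}{\pi_1}.$$

**Theorem 4.**

*(a) If $D_{\min}\ge50\sqrt w\,L^3$, then in every dimension*
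$$\max\{W_2(p^{\rm TM},p_c),\,W_2(p^{\rm TM},p_w)\}\le\frac{50\,\sigma\sqrt w\,L^3}{D_{\min}}.$$

*(b) Fix $w>1$, $\sigma$, the weights and distinct vectors $\nu_k$, and let $\mu_k=R\nu_k$. Then $\operatorname{tr}\operatorname{Cov}(p^{\rm FM})$ is smaller than $d\sigma^2$ and strictly decreasing in $R>0$. Moreover, as $R\to\infty$,*
$$\liminf W_2(p^{\rm FM},p_w)>0,\qquad W_2(p^{\rm TM},p_w)=O(R^{-1}\log^{3/2}R).$$

The proof is in §A.5. Guidance acts only while the class is ambiguous, which lasts for a time of about $1/R$. During that time it displaces the denoiser of FM by order $R$, leaving a distortion of order one. The head of TM ends near the correct mode, so its mean is displaced only by a logarithmic amount.

## 6 CONCLUSION

Under guidance, TM and FM are different samplers even with exact networks and unlimited computation. In the settings studied here, TM preserves variance that FM destroys, and under strong guidance the retained fraction is a universal constant. The same limit is available to a pretrained FM model, at the cost of inner evaluations, because (2) uses only its guided denoiser.

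The results have limits. They concern exact networks and an exactly solved head, and the baseline is deterministic FM with a constant scale. For token-wise heads, we control the entropy but not the whole law. We ran no experiments, so we do not claim that this mechanism accounts for any particular benchmark gap.

# APPENDIX

## A PROOFS OF MAIN RESULTS

Inside the head we always write $\Lambda=\lambda+r^2$. The positive constants $c$ and $C$ may change from line to line.

The flows (1), (2) and (4) are equivariant under translations and dilations of the data. Translating by $x^\circ$ replaces $U$ and $W$ by $U+\rho x^\circ$ and $W+rx^\circ$. Dilating by $\kappa>0$ replaces $M$ and $\Phi$ by
$$\kappa M(\kappa h,\kappa^2\lambda)\quad\text{and}\quad\kappa\,\Phi(\kappa h,\kappa^2\lambda,Z),\tag{5}$$
and multiplies $X^{\rm FM}$ and $X^{\rm TM}$ by $\kappa$. With a joint head, the flows also commute with rotations.

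### A.1 Proof of Proposition 1: The Many-Step Limit

We pass to coordinates in which both time intervals are compact.

**A Lipschitz field.** For $p=e^{-\varphi+g}$, put $f=\log p+|x|^2/2$ and
$$G_p(y,l)=\nabla_y\log\mathbb E\,e^{f(y+(1-l)^{1/2}Z)},\qquad 0\le l\le1 .$$
Take $y=k/(1+\Lambda)$ and $l=\Lambda/(1+\Lambda)$. Then $p^{k,\Lambda}\propto e^f\,\mathcal N(y,(1-l)I)$, and its mean is $y+(1-l)G_p$. Taking moments under this law,
$$G_p=\mathbb E\nabla f,\qquad \nabla_yG_p=\mathbb E\nabla^2f+\operatorname{Cov}(\nabla f).$$

Write the tilted law as $e^{-\tilde\varphi+g}$, and let $x_*$ minimize $\tilde\varphi$. Integration by parts gives
$$d=\mathbb E\langle X-x_*,\nabla\tilde\varphi-\nabla g\rangle\ge c\,\mathbb E|X-x_*|^2-C\,\mathbb E|X-x_*|.$$
So $\mathbb E|X-x_*|^2$ is bounded uniformly over all tilts. Moreover, $x_*$ is bounded when $k=0$. Hence $\nabla_yG_p$ and $G_p(0,\cdot)$ are bounded. By dominated convergence, $G_p$ and $\nabla_yG_p$ are continuous.

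All of this also holds when $\Lambda$ and $l$ are diagonal matrices. Set $G=wG_{p_c}-\gamma G_{p_u}$.

**The head.** Put $\rho=\tan\theta$ and $\Xi=U\cos\theta$. In (2), substitute
$$W=\frac{rh}{1+\lambda}+\sqrt{\frac{1+\Lambda}{1+\lambda}}\;\xi,\qquad \tau=\frac r{\sqrt{(1+\lambda)(1+\Lambda)}} .$$
The equation becomes
$$\frac{d\xi}{d\tau}=G\big(\Xi\sin\theta+\tau\xi,\ \sin^2\theta+\tau^2\big),\qquad\xi(0)=Z,\quad0\le\tau\le\cos\theta.\tag{6}$$
With $B(\theta,\Xi,Z)=\xi(\cos\theta)-Z$, the output is
$$\Phi=\Xi\sin\theta+(Z+B)\cos\theta .$$
FM is the case $\theta=0$ of the joint head. For a token-wise head, token $i$ follows block $i$ of (6), with the other blocks of both arguments of $G$ frozen at $\tau=0$.

In either case, $B$ is continuous, and it is $C^1$ in $(\Xi,Z)$ with bounded derivative. Let $\bar B=\mathbb E_ZB$.

**The outer steps.** Since $X_t=\Xi/(\sin\theta+\cos\theta)$, the update (3) reads
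$$\Xi_{n+1}=\Xi_n\cos\Delta_n+\big(Z_n+B(\theta_n,\Xi_n,Z_n)\big)\sin\Delta_n,$$
where $\Delta_n=\theta_{n+1}-\theta_n\le2/N$. The output is $\Xi_N$. Likewise, (4) reads
$$\frac{d\Xi}{d\theta}=\bar B(\theta,\Xi),\qquad\Xi(0)=X_0,\qquad X^{\rm TM}=\Xi(\pi/2).\tag{7}$$

By linear growth, the $\Xi_n$ are bounded in $L^2$. The recursion differs from the Euler scheme for (7) by two terms. One is a martingale difference of $L^2$ norm $O(\Delta_n)$, and the other has norm $O(\Delta_n^2)$. Their partial sums are $O(N^{-1/2})$ in $L^2$.

The Euler scheme converges for each $X_0$, and hence in $L^2$ by linear growth. The discrete Grönwall inequality now gives the claimed convergence. Finally, (6) and (7) are flows of $C^1$ Lipschitz fields over compact intervals, so they define diffeomorphisms. ∎

### A.2 Proof of Theorem 1: Gaussian Target

The flows decouple in a common eigenbasis, so we may take $d=1$. Let $\delta=a-b$, and let $q=a+\gamma\delta=b+w\delta$ be the precision of $p_w$. Translate so that $a\mu_c=b\mu_u=:\beta$. Then $p_w=\mathcal N(\beta/q,1/q)$ and $M=\alpha_0(\lambda)(h+\beta)$, where
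$$\alpha_0(\lambda)=\frac w{\lambda+a}-\frac\gamma{\lambda+b}=\frac{1-\varepsilon_0(\lambda)}{\lambda+q},\qquad\varepsilon_0(\lambda)=\frac{w\gamma\delta^2}{(\lambda+a)(\lambda+b)} .$$

**Linear fields.** Consider any field $\alpha_k(\lambda)(h+\beta)$ with $\alpha_k=(1-\varepsilon_k)/(\lambda+q)$ and $0<\varepsilon_k=O(\lambda^{-2})$. Define
$$R_k(\lambda)=\exp\Big(-\frac12\int_\lambda^\infty\frac{\varepsilon_k(s)}{s+q}\,ds\Big)<1,\qquad S_k(\lambda)=\frac{R_k(\lambda)}{\sqrt{\lambda+q}} .$$
Then $S_k'=-\alpha_kS_k/2$, and $S_0(\lambda)^2=(\lambda+b)^\gamma/(\lambda+a)^w$. Solving (2) with this field gives the output
$$\alpha_{k+1}(\lambda)(h+\beta)+S_k(\lambda)Z,\qquad\alpha_{k+1}(\lambda)=\int_0^\infty(\alpha_kS_k)(\Lambda)\,dr.\tag{8}$$
We also have
$$\frac d{dr}\big[rS_k(\Lambda)\big]=S_k(\Lambda)\big[\varepsilon_k(\Lambda)+(\lambda+q)\alpha_k(\Lambda)\big],$$
and $rS_k(\Lambda)\to1$. Integrating in $r$ yields
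$$\varepsilon_{k+1}(\lambda)=\int_0^\infty(\varepsilon_kS_k)(\Lambda)\,dr.\tag{9}$$

Now dilate so that $q=1$. Since $\bar M=\alpha_1(\lambda)(h+\beta)$, applying (8) at $h=\lambda=0$ gives
$$p^{\rm FM}=\mathcal N\big((1-\varepsilon_1(0))\beta,\ R_0(0)^2\big),\qquad p^{\rm TM}=\mathcal N\big((1-\varepsilon_2(0))\beta,\ R_1(0)^2\big).$$
This proves the formula for $v^{\rm FM}$ and the bound $v^{\rm TM}<1$.

**Comparison of variances.** Since $a<1$, the function $(1+\lambda)\varepsilon_0(\lambda)$ is decreasing. By (9),
$$\varepsilon_1(\lambda)<(1+\lambda)\,\varepsilon_0(\lambda)\int_0^\infty(1+\Lambda)^{-3/2}dr=\varepsilon_0(\lambda).$$
Hence $v^{\rm TM}>v^{\rm FM}$.

**The constant $v_*$.** We use the identities
$$\varepsilon_0S_0=2\sqrt{1+\Lambda}\,R_0',\qquad\int_0^\Lambda\frac{d\lambda}{2(1+\lambda)\sqrt{\Lambda-\lambda}}=\frac{\operatorname{arsinh}\sqrt\Lambda}{\sqrt{1+\Lambda}} .$$
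By (9), Tonelli's theorem and an integration by parts,
$$-\log v^{\rm TM}=\int_0^\infty\frac{\varepsilon_1(\lambda)}{1+\lambda}\,d\lambda=2\int_0^\infty\operatorname{arsinh}\sqrt\Lambda\;dR_0(\Lambda)=2\int_0^\infty\frac{1-R_0(r^2)}{\sqrt{1+r^2}}\,dr.\tag{10}$$

Since $\gamma\delta<w\delta<1$, we have $\varepsilon_0(\lambda)<\lambda^{-2}$. Replacing $\varepsilon_0$ by $\lambda^{-2}$ lowers $R_0(r^2)$ to $\sqrt{1+r^2}\,r^{-1}e^{-1/(2r^2)}$. The right side of (10) then increases to
$$\lim_{T\to\infty}\Big(2\operatorname{arsinh}T-\int_{1/(2T^2)}^\infty\frac{e^{-s}}s\,ds\Big)=\log2+\gamma_{\mathrm E}=-\log v_*.\tag{11}$$
Thus $v^{\rm TM}>v_*$.

As $w\to\infty$, in the normalization $q=1$, we have $a,b\to0$ and $\gamma\delta,w\delta\to1$. So $\varepsilon_0\to\lambda^{-2}$, and $v^{\rm TM}\to v_*$ by dominated convergence.

**Comparison of means.** Let $Y>0$ have density proportional to
$$\psi(u)=(\varepsilon_0S_0)(u^2)\propto(u^2+a)^{-(\gamma+3)/2}(u^2+b)^{(\gamma-2)/2}.$$
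By (9), $\int\psi=\varepsilon_1(0)$. Applying (9) twice, using $R_1<1$, and passing to polar coordinates, we get
$$\varepsilon_2(0)\le\int_0^\infty\psi(u)\,u\int_0^{\pi/2}\frac{d\phi}{\sqrt{1+u^2\sin^2\phi}}\,du\le\varepsilon_1(0)\,\mathbb E\,\chi(Y),$$
where $\chi(u)=\frac\pi2u(1+u^2)^{-1/4}$. The last step is Cauchy–Schwarz in $\phi$. The function $\chi$ is increasing and concave, so it remains to bound $\mathbb EY$.

First, integrate the identity
$$\big[u(u^2+a)\psi\big]'=\psi\Big[a-2u^2+(\gamma-2)\delta\frac{u^2}{u^2+b}\Big]$$
over $(0,\infty)$. This gives $2\,\mathbb EY^2\le a+\gamma\delta=1$.

Second, the function
$$u^5\psi(u)\propto\Big(\frac{u^2}{u^2+a}\Big)^{3/2}\frac{u^2}{u^2+b}\Big(\frac{u^2+b}{u^2+a}\Big)^{\gamma/2}$$
increases from $0$. So the law of $Y$ is a mixture of the Pareto densities $4t^4u^{-5}\mathbf 1_{u>t}$, which have mean $4t/3$ and second moment $2t^2$. Therefore $(\mathbb EY)^2\le\frac89\mathbb EY^2\le\frac49$.

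By Jensen's inequality, $\varepsilon_2(0)/\varepsilon_1(0)\le\chi(2/3)<0.96$. The KL comparison follows from
$$\mathrm{KL}\big(\mathcal N((1-\varepsilon)\beta,v)\,\|\,\mathcal N(\beta,1)\big)=\tfrac12(v-1-\log v+\varepsilon^2\beta^2).\qquad∎$$

### A.3 Proof of Theorem 2: The Universal Law

Translate so that $x^\circ=0$, which preserves the assumptions. Constants may depend on $p_c$ and $p_u$, but not on $\gamma$, which we take large.

Since $\ell\to-\infty$ at infinity, $0$ is its unique maximizer. Define $\Gamma(y)=\sqrt{\ell(0)-\ell(y)}$. Both $\Gamma(y)$ and $|\nabla\ell(y)|$ lie between $c|y|$ and $C|y|$. This holds near $0$ because $H\succ0$, near infinity because $P_c\succ P_u$, and in between by compactness. Hence $\Gamma$ is Lipschitz, and
$$\langle\nabla\Gamma,\nabla\ell\rangle=-\frac{|\nabla\ell|^2}{2\Gamma}\le-c\,\Gamma\qquad(y\ne0).\tag{12}$$

The density of $\sqrt\gamma X^w$ is proportional to $p_c(x/\sqrt\gamma)\,e^{-\gamma\Gamma(x/\sqrt\gamma)^2}$. This function is at most $Ce^{-c|x|^2}$ and converges to $p_c(0)e^{-x^\top Hx/2}$. The first limit of the theorem follows.

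**Step 1: Two estimates for the guided denoiser.** Integration by parts gives $m_j(\Lambda y,\Lambda)=y+s_j/\Lambda$, where $s_j$ is the mean of $\nabla\log p_j$ under $p_j^{\Lambda y,\Lambda}$.

Let $\Lambda\ge\Lambda_0$, with $\Lambda_0$ a large constant. This law is then $\Lambda/2$-strongly log-concave, so its covariance is at most $2I/\Lambda$ by Lemma 2. A Taylor expansion about its mean gives $s_j=\nabla\log p_j(m_j)+O(1/\Lambda)$. It follows first that $|s_j|\le C(1+|y|)$, and then that $s_j=\nabla\log p_j(y)+O((1+|y|)/\Lambda)$. Thus, for $\Lambda\ge\Lambda_0$,
$$M(\Lambda y,\Lambda)=y+\frac\gamma\Lambda\big(\nabla\ell(y)+\eta\big),\qquad|\eta|\le C(1+|y|)\Big(\frac1\Lambda+\frac1\gamma\Big).\tag{13}$$

The same integration by parts gives $m_j(k,\Lambda)=(\Lambda+P_j)^{-1}(k+\mathbb E\nabla g_j)$ for every $\Lambda\ge0$. Since $P_c\succ P_u$,
$$M(k,\Lambda)=A(\Lambda)k+O(\gamma),\qquad A=A^\top,\qquad-C\gamma I\preceq A\preceq CI.\tag{14}$$

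**Step 2: The head lands near the peak.**

**Lemma 1.** *For $0\le\lambda\le\gamma$ and all $h,Z$,*
$$|\Phi(h,\lambda,Z)|\le\frac C\gamma\Big(1+|h|+(1+\sqrt\lambda)|Z|\Big).$$

*Proof.* Let $y(r)=(h+rW)/\Lambda$, which tends to $\Phi$. By (13), whenever $r>0$ and $\Lambda\ge\Lambda_0$,
$$y'=\frac{\lambda y-h}{r\Lambda}+\frac{\gamma r}{\Lambda^2}\big(\nabla\ell(y)+\eta\big).$$
Put $n(r)=\Gamma(y(r))$. If $\Lambda_0$ and $\gamma$ are large enough, the damping in (12) absorbs the part of $\eta$ proportional to $|y|$. So, almost everywhere,
$$n'\le\Big(\frac{C\lambda}{r\Lambda}-\frac{c\gamma r}{\Lambda^2}\Big)n+\frac{Cr}{\Lambda^2}\Big(|h|\frac\Lambda{r^2}+1+\frac\gamma\Lambda\Big).$$
The integrating factor from $r$ to $\infty$ is $(\Lambda/r^2)^{C/2}e^{-c\gamma/(2\Lambda)}$.

Start at $r_0=\lambda/\sqrt\gamma$ if $\lambda\ge\Lambda_0$, and at $r_0=\sqrt{\Lambda_0}$ otherwise. For $r\ge r_0$, we have $\Lambda\ge\Lambda_0$ and
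$$\Lambda/r^2\le4(1+\gamma/\Lambda).$$
Indeed, the ratio is at most $2$ when $r^2\ge\lambda$. When $r_0^2\le r^2<\lambda$, it is at most $2\gamma/\lambda\le4\gamma/\Lambda$.

All powers of $\Lambda/r^2$ and of $1+\gamma/\Lambda$ can therefore be absorbed into the exponential by decreasing $c$. We obtain
$$|\Phi|\le C|y(r_0)|\,e^{-c\gamma/(\lambda+r_0^2)}+C(1+|h|)\int_{r_0}^\infty\frac r{\Lambda^2}\,e^{-c\gamma/\Lambda}\,dr .$$
The integral is at most $C/\gamma$. It remains to bound the first term.

Suppose $\lambda\ge\Lambda_0$. On $[0,r_0]$, (13) and $\lambda\le\gamma$ give
$$|W'|\le C\frac\gamma\lambda\Big(|y|+\frac1\lambda\Big)\le\frac C{r_0^2}\big(1+|h|+r|W|\big).$$
Grönwall's inequality yields $r_0|W(r_0)|\le C(1+|h|+r_0|Z|)$. Since $r_0^2\le\lambda$, the first term is at most
$$C(1+|h|+\sqrt\lambda|Z|)\,\lambda^{-1}e^{-c\gamma/\lambda},$$
and $\lambda^{-1}e^{-c\gamma/\lambda}\le C/\gamma$.

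Suppose $\lambda<\Lambda_0$. Then (14) gives $|W|'\le Cr|W|+C\gamma(1+|h|)$ on $[0,r_0]$. The first term is at most $C\gamma(1+|h|+|Z|)e^{-c\gamma}$, which again suffices. ∎

At $h=\lambda=0$, the lemma gives $|X^{\rm FM}|\le C(1+|X_0|)/\gamma$. This proves the second limit of the theorem.

**Step 3: Rescaling.** Dilate both distributions by $\sqrt\gamma$. Denote the objects of §A.1 for the dilated pair by $M_\gamma,\Phi_\gamma,G_\gamma,B_\gamma$ and $\Xi_\gamma$. Thus $\Xi_\gamma(\pi/2)=\sqrt\gamma X^{\rm TM}$.

Fix $\lambda_1>0$. By (5) and (13), for $\Lambda\ge\lambda_1$ and large $\gamma$,
$$M_\gamma(\Lambda y,\Lambda)=y+\frac{s_\gamma(y,\Lambda)}\Lambda,\qquad s_\gamma=\sqrt\gamma\,\nabla\ell\Big(\frac y{\sqrt\gamma}\Big)+O_{\lambda_1}\Big(\frac{1+|y|}{\sqrt\gamma}\Big).$$
So $s_\gamma\to-Hy$, locally uniformly in $y$ and uniformly in $\Lambda\ge\lambda_1$, and $|s_\gamma|\le C_{\lambda_1}(1+|y|)$. With $l=\Lambda/(1+\Lambda)$, we have $G_\gamma(ly,l)=y+s_\gamma/l$. Hence $G_\gamma$ converges in the same sense to a linear field with bounded coefficients.

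Apply Grönwall's inequality to (6), with $\lambda_1=\min\{1,\tan^2\theta\}$. For each $\theta>0$, it shows that $B_\gamma(\theta,\cdot,\cdot)$ converges locally uniformly to a linear map $B_\infty(\theta,\cdot,\cdot)$. This map is the head displacement for the field
$$M_\infty(h,\lambda)=\Big(\frac I\lambda-\frac H{\lambda^2}\Big)h .$$

Next we claim the uniform bound
$$|B_\gamma(\theta,\Xi,Z)|\le C(1+|\Xi|+|Z|)\qquad\text{for all }\theta\in[0,\pi/2].\tag{15}$$
For $\theta\ge\pi/4$, it follows from the linear growth of $G_\gamma$ with $\lambda_1=1$. For $\theta\le\pi/4$, we have $\lambda\le1$. Lemma 1 and (5) then give $|\Phi_\gamma|\le C(1+|h|+|Z|)$, which implies (15).

Consequently, for each $\theta>0$, $\bar B_\gamma(\theta,\cdot)$ converges locally uniformly to a linear map $\bar B_\infty(\theta,\cdot)$ of norm at most $C$. Also, $|\Xi_\gamma(\theta)|\le C(1+|X_0|)$. Let $\Xi_\infty$ solve (7) with the field $\bar B_\infty$. By Grönwall's inequality,
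$$|\Xi_\gamma(\pi/2)-\Xi_\infty(\pi/2)|\le C\int_0^{\pi/2}\big|(\bar B_\gamma-\bar B_\infty)(\theta,\Xi_\gamma(\theta))\big|\,d\theta .$$
By dominated convergence, this tends to $0$ for every $X_0$, and then in $L^2$.

**Step 4: Identifying the limit.** The field $M_\infty$ decouples in an eigenbasis of $H$. In each coordinate, dilate so that the eigenvalue is $1$. Then
$$M_\infty(h,\lambda)=\frac{1-\lambda^{-2}}{1+\lambda}\,h .$$
This is the linear field of §A.2 with $q=1$, $\beta=0$ and $\varepsilon_0=\lambda^{-2}$. Here $\varepsilon_0S_0=\Lambda^{-5/2}e^{-1/(2\Lambda)}$, so $\varepsilon_1$ is bounded and (10) applies. By (11), the outer flow multiplies $X_0$ by $R_1(0)=\sqrt{v_*}$. Undoing the dilation gives $\Xi_\infty(\pi/2)=\sqrt{v_*}\,H^{-1/2}X_0$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1: Token-wise Heads

In the proof of Theorem 3, constants depend only on $b_0,b,a,a_1$. Define $q,\alpha_0,\varepsilon_0$ and $S_0$ from $a$ and $b$ as in §A.2, without normalizing $q$. Then $cw\le q\le Cw$.

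The entropy of the flow (4) depends only on the divergence of $\bar M$. It therefore suffices to control the diagonal blocks $\nabla_{h_i}\Phi_i$.

**Reduction to one token.** Fix a token $i$, the other blocks $h_{-i}$, and $\lambda$. For $j\in\{c,u\}$, set
$$\hat p_j(x_i)\propto\int p_j(x)\exp\big(\langle h_{-i},x_{-i}\rangle-\lambda|x_{-i}|^2/2\big)\,dx_{-i}.$$
The token marginal of $p_j^{h,\lambda}$ is $\hat p_j^{\,h_i,\lambda}$. So the head of token $i$ is the joint head of the pair $(\hat p_c,\hat p_u)$ at $(h_i,\lambda)$. This pair does not depend on $h_i$, and by Lemma 3 it obeys the Hessian bounds of the theorem.

**Sensitivity of the head.** Let $A$ be the Jacobian of the guided denoiser of this pair, evaluated along (2). It equals $w$ times the conditional posterior covariance minus $\gamma$ times the unconditional one. Lemma 2 gives
$$\Big(\alpha_0(\Lambda)-\frac{Cw}{(1+\Lambda)^2}\Big)I\preceq A\preceq\alpha_0(\Lambda)I.\tag{16}$$
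Since $\varepsilon_0(\Lambda)\le Cw^2/(1+\Lambda)^2$, it follows that
$$\|(\Lambda+q)A-I\|\le\frac{Cw(w+\Lambda)}{(1+\Lambda)^2}.$$

The matrix $J=\nabla_{h_i}W-rI/(\lambda+q)$ satisfies $J(0)=0$ and
$$J'=rAJ+\frac{(\Lambda+q)A-I}{\lambda+q}.$$
By (16), the propagator from $r$ to $r'$ has norm at most $S_0(\lambda+r^2)/S_0(\lambda+r'^2)$. Moreover,
$$S_0(\Lambda)\le\frac{C\,e^{-cw/(1+\Lambda)}}{\sqrt{1+\Lambda}}\le\frac{C(1+\Lambda)^2}{(w+\Lambda)^{5/2}} .$$
Use variation of constants, divide by $r'$, and let $r'\to\infty$. This gives
$$\Big\|\nabla_{h_i}\Phi_i-\frac I{\lambda+q}\Big\|\le\frac C{\lambda+q}\int_0^\infty\frac{w\,dr}{(w+\Lambda)^{3/2}}\le\frac{Cw}{(w+\lambda)^2}.$$
The integral of the right side over $\lambda\ge0$ is $C$, whatever the value of $w$.

**Entropies.** By Liouville's formula for (4),
$$\log\det\nabla_{X_0}U(\rho)=\frac12\int_0^{\rho^2}\operatorname{div}_h\bar M\,d\lambda=\frac d2\log\frac{\rho^2+q}q+O(d).$$
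Since $U/\sqrt{1+\rho^2}\to X^{\rm TM}$ together with its Jacobian, we get $\log\det\nabla X^{\rm TM}=-\frac d2\log q+O(d)$. The map is a diffeomorphism, so
$$\mathcal H(p^{\rm TM})=-\tfrac d2\log w+O(d).$$
Because $qI\preceq-\nabla^2\log p_w\preceq wa_1I$, Lemma 2 gives the same estimate for $\mathcal H(p_w)$.

For FM, (16) applied to the full pair gives $\|\nabla X^{\rm FM}\|\le S_0(0)$. Hence
$$\mathcal H(p^{\rm FM})\le\frac d2\Big(\log\frac{2\pi e}a-\gamma\log\frac ab\Big).$$
Both lower bounds now follow from the pointwise inequality $-\log p_w\ge\frac d2\log\frac{2\pi}{wa_1}$ of Lemma 2. ∎

**Proof of Corollary 1.** Here constants may depend on $p_c$ and $p_u$. With $x^\circ=0$, we have $p_w\propto p_c\,e^{-\gamma\Gamma^2}$. So, for $\gamma\ge1$,
$$-\log p_w(x)\le C+C\gamma|x|^2-\tfrac d2\log\gamma .$$
Theorem 2 bounds $\gamma\,\mathbb E|X^{\rm TM}|^2$, and we just showed that $-\mathcal H(p^{\rm TM})\le\frac d2\log\gamma+C$. Adding the two estimates bounds $\mathrm{KL}(p^{\rm TM}\|p_w)$. The claim for FM is part of Theorem 3. ∎

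### A.5 Proof of Theorem 4: Mixture of Gaussians Target

Normalize $\sigma=1$ and $\mu_1=0$. Then $G_{p_c}=0$ and $G(y,l)=-\gamma\nabla F_l(y)$, where
$$F_l(y)=\log\Big(1+\sum_{k>1}\frac{\pi_k}{\pi_1}\,e^{\langle y,\mu_k\rangle-l|\mu_k|^2/2}\Big).$$
The function $F_l$ is convex, nonnegative and $D_{\max}$-Lipschitz.

**An energy inequality.** In (6), write $s=\sin\theta$, $\zeta=\xi-Z$, $y_\tau=s\Xi+\tau Z$ and $u^2=s^2+\tau^2$. Then $\zeta'=-\gamma\nabla F_{u^2}(y_\tau+\tau\zeta)$. Convexity gives
$$\langle\tau\zeta,\nabla F_{u^2}(y_\tau+\tau\zeta)\rangle\ge F_{u^2}(y_\tau+\tau\zeta)-F_{u^2}(y_\tau)\ge-F_{u^2}(y_\tau).$$
Therefore
$$|\zeta'|\le\gamma D_{\max},\qquad(|\zeta|^2)'\le\frac{2\gamma}\tau F_{u^2}(y_\tau).\tag{17}$$

**The good region.** Let
$$\mathcal G=\{z:\langle z,\mu_k\rangle\le L|\mu_k|\text{ for all }k>1\}.$$
Its complement has standard Gaussian measure at most $Ke^{-L^2/2}\le(wD_{\max}^2)^{-2}$.

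Suppose $Z\in\mathcal G$ and $\operatorname{dist}(\Xi,\mathcal G)\le1$. The $k$th exponent in $F_{u^2}(y_\tau)$ is then at most $3Lv-v^2/2$, where $v=u|\mu_k|$. This is always at most $9L^2/2$, and it is at most $-36L^2$ when $v\ge12L$. Since $1/\pi_1\le e^{L^2/2}$,
$$F_{u^2}(y_\tau)\le5L^2,\qquad\text{and}\qquad F_{u^2}(y_\tau)\le e^{-35L^2}\ \text{ if }uD_{\min}\ge12L.\tag{18}$$

Use the first bound of (17) up to time $\tau_0=1/(wD_{\max}^2)$, and the second bound afterwards. Since $\log(1/\tau_0)\le L^2/4$,
$$|B|^2\le D_{\max}^{-2}+\tfrac12\gamma L^2\sup_\tau F_{u^2}(y_\tau).$$
Note that $\gamma L^2e^{-35L^2}\le\frac12D_{\max}^{-2}$. For $Z\notin\mathcal G$, we use $|B|\le\gamma D_{\max}\cos\theta$. Averaging over $Z$, we find that whenever $\operatorname{dist}(\Xi,\mathcal G)\le1$,
$$|\bar B(\theta,\Xi)|\le\frac3{D_{\min}}+2\sqrt w\,L^2\,\mathbf 1\{D_{\min}\sin\theta<12L\}.$$

**Part (a).** Since $\sin\theta\ge2\theta/\pi$, the integral of the last bound over $[0,\pi/2]$ is at most
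$$\epsilon=43\sqrt w\,L^3/D_{\min}<1.$$
If $X_0\in\mathcal G$, the solution of (7) therefore never reaches distance $1$ from $X_0$, and $|X^{\rm TM}-X_0|\le\epsilon$. Otherwise, $|X^{\rm TM}-X_0|\le\gamma D_{\max}$. Since $X_0\sim p_c$,
$$W_2(p^{\rm TM},p_c)\le\epsilon+1/D_{\max}.$$

Next, $p_w\propto p_c\,e^{-\gamma F_1}$. By (18) with $s=0$ and $\tau=1$,
$$1-\mathbb E\,e^{-\gamma F_1(Z)}\le(wD_{\max}^2)^{-2}+\gamma e^{-35L^2}\le D_{\max}^{-2}.$$
So $\mathrm{KL}(p_w\|p_c)\le-\log\mathbb E\,e^{-\gamma F_1(Z)}\le2D_{\max}^{-2}$. Lemma 4 gives $W_2(p_w,p_c)\le2/D_{\max}$, and (a) follows from the triangle inequality.

**Part (b).** After the normalization, $\nu_1=0$. Let $F^\nu$ be the function $F$ for the means $\nu_k$. Rescale time in (6) at $\theta=0$. This shows that $X^{\rm FM}=\xi(R)$, where
$$\xi'=-\gamma\nabla F^\nu_{\tau^2}(\tau\xi),\qquad\xi(0)=X_0 .$$
This equation does not depend on $R$.

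The function $F^\nu_l$ is strictly convex along the span of the $\nu_k$ and constant in the orthogonal directions. So two solutions $\xi$ and $\tilde\xi$ with independent Gaussian starting points almost surely approach each other strictly. Hence
$$\operatorname{tr}\operatorname{Cov}(p^{\rm FM})=\tfrac12\,\mathbb E|\xi(R)-\tilde\xi(R)|^2$$
decreases strictly from its value $d$ at $R=0$.

It follows that $W_2(p^{\rm FM},p_c)\ge\sqrt d-\sqrt{\operatorname{tr}\operatorname{Cov}(p^{\rm FM})}$ is bounded away from $0$ for $R\ge1$. Since $W_2(p_w,p_c)\to0$, the claim for FM follows. The claim for TM is part (a). ∎

## B PRELIMINARIES: PROBABILITY THEORY

**Lemma 2.** *Suppose $\alpha I\preceq-\nabla^2\log p\preceq\beta I$ with $\alpha>0$. Then*
$$\beta^{-1}I\preceq\operatorname{Cov}(p)\preceq\alpha^{-1}I,\qquad\sup p\le\Big(\frac\beta{2\pi}\Big)^{d/2},\qquad\frac d2\log\frac{2\pi}\beta\le\mathcal H(p)\le\frac d2\log\frac{2\pi e}\alpha .$$

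The covariance bounds are the Cramér–Rao and Brascamp–Lieb (1976) inequalities. The density bound follows by integrating $p(x)\ge p(x_*)e^{-\beta|x-x_*|^2/2}$, where $x_*$ is the mode. The entropy bounds follow from these, because Gaussians maximize entropy at a given covariance.

**Lemma 3.** *Suppose $-\nabla^2\log p\succeq\alpha I$ with $\alpha>0$, and that its $i$th diagonal block is at most $\beta I$. Then the $i$th marginal $p_i$ satisfies $\alpha I\preceq-\nabla^2\log p_i\preceq\beta I$.*

The lower bound is Prékopa's theorem that marginals of log-concave functions are log-concave (see Brascamp and Lieb, 1976), applied to $p\,e^{\alpha|x_i|^2/2}$. The upper bound follows from
$$\nabla^2\log p_i=\mathbb E[\nabla_{ii}^2\log p\mid x_i]+\operatorname{Cov}(\nabla_i\log p\mid x_i).$$

**Lemma 4** (Talagrand, 1996). *Every law $p$ satisfies $W_2(p,\mathcal N(0,I_d))^2\le2\,\mathrm{KL}(p\,\|\,\mathcal N(0,I_d))$.*

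## C RELATED WORK

**Transition Matching.** The unguided many-step limit is due to Shaul et al. (2025), and Proposition 1 rests on the same averaging principle. Kim et al. (2025) proposed variance preservation and mode separation as the reasons for the advantage of TM. Our results show that both also govern a gap that is not a discretization error.

Holderrieth et al. (2025) expressed the inner flow through the ordinary denoiser and ran it with CFG. Equation (2) is their posterior sampler in other coordinates. Daras et al. (2023) used the requirement that a denoiser equal the mean output of its own sampler as a training principle. The map $M\mapsto\bar M$ is one step of the corresponding fixed-point iteration, with an ODE sampler. The field $G_p$ of §A.1 is the classical Föllmer drift.

**Classifier-Free Guidance.** Bradley and Nakkiran (2024) computed the exponential collapse of the guided ODE for Gaussians, and observed its distortion on two separated modes numerically. In their Gaussian example, the guided SDE asymptotically keeps half of the target variance, which is more than $v_*$. It does so by injecting noise, whereas (4) is deterministic.

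Wu et al. (2024) and Chidambaram et al. (2024) proved that guidance reduces diversity on mixtures. The FM half of Theorem 4(b) uses the same contraction that underlies the entropy result of Wu et al. Ventura et al. (2026) and Pfrommer et al. (2026) study such distortions further. Known corrections use MCMC steps (Du et al., 2023), weighted particles (Skreta et al., 2025) or repeated noising and denoising (Moufad et al., 2025). To our knowledge, the limit of guided TM and the constant $v_*$ have not been identified before.
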